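# INCREMENT FORMULAS WITH THE FEWEST PARAMETERS FOR CONTROL PROBLEMS WITH BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

We determine how far the matrix conjugate function of singular control theory extends to smooth problems with two-point boundary conditions and a nondegenerate linearization. In general, a second-order increment formula must also contain scalar parameters that depend on the whole varied process. When control variations act in all directions, we find the least number of such parameters in the worst case over objective functionals. For $n_0$ initial and $n_1$ terminal conditions it is $\lceil \min(n_0,n_1)/2\rceil$, and in this case the same number gives a local formula with no remainder at all.

**1. Introduction.** Since the work of Rozonoèr [12], many optimality conditions have been read off from formulas for the increment of the objective functional. Such a formula is useful because its integrand vanishes wherever the control is unchanged and involves only the current values of the varied state and control. At first order this is achieved by the conjugate vector $\psi$. For free endpoint problems, Gabasov and Kirillova [3, 4] achieved it at second order by means of a conjugate matrix $\Psi$; see also [8]. For the same problems there are formulas without remainder, which underlie methods of control improvement [7, 11, 14].

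Under boundary conditions, a variation of the control changes the trajectory both before and after the moment at which it acts. The second variation can still be calculated (see, e.g., [1]), but it is not clear that it can be brought to the same local form. Vasilieva [15], continuing [16], proposed such a form for nonlinear boundary conditions, with an $n\times n$ matrix $\Psi$ that need not be symmetric.

We show that in general no matrix function can do this, and we measure exactly what is missing. We allow the integrand to depend on $m$ additional numbers determined by the varied process. It is easy to manage with $m=n$, as in the usual device of adjoining boundary values as constant states, while [15] corresponds to $m=0$. For smooth data and a nondegenerate linearized boundary value problem (BVP), Section 3 expresses a sufficient number of parameters through the geometric multiplicities of one matrix. It also proves that this number is necessary for suitable objective functionals, provided that control variations act in all directions. The lower bound allows the parameters to be arbitrary functionals of the order of the variation.

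Section 4 removes the remainder near the basic process. This costs no further parameters, in the worst case, for separated conditions and for periodic conditions with symplectic monodromy, so there the answer is sharp for exact formulas too. If the spectrum is simple, one parameter suffices in any dimension. For other spectra our two bounds for exact formulas may differ, and we do not determine the least number in all such cases.

The tools come from several sources. The change of variables in Section 3.1 is the standard one behind exact formulas [7, 11]. The matrix problem of Section 3.3 is a symmetric relative of rank minimization for the Sylvester equation [2]. In Section 4 we solve a stationary Hamilton–Jacobi equation through an infinite-horizon problem, as in [9, 13], using the sequence-space method of [6] and the square-root proof of the Morse lemma [10]. We know of no earlier determination of the number of parameters.

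**2. Problem statement and preliminaries.** We consider the problem of [15]:

$$J(u)=\varphi(x(t_0),x(t_1))+\int_T F(x,u,t)\,dt\longrightarrow\min,\qquad T=[t_0,t_1],\tag{2.1}$$

$$\dot x=f(x,u,t),\qquad \Phi(x(t_0),x(t_1))=0,\qquad u(t)\in U.\tag{2.2}$$

Here $x(t)\in\mathbb R^n$, $\Phi:\mathbb R^{2n}\to\mathbb R^n$, controls are measurable, and $U$ is a compact, possibly nonconvex, subset of a Euclidean space. Throughout we suppose that

(1) $f$ and $F$ have $x$-derivatives of all orders, and these functions and derivatives are continuous in $(x,u,t)$;

(2) $\varphi$ and $\Phi$ are infinitely differentiable.

A prime denotes transposition, without complex conjugation. We write

$$H(\psi,x,u,t)=\langle\psi,f(x,u,t)\rangle-F(x,u,t),\qquad \Delta_vf(x,u,t)=f(x,v,t)-f(x,u,t),$$

and use $\Delta_v$ in the same way for other functions.

Fix a basic admissible process $\{u,x\}$. Let $\dot X=f_xX$, $X(t_0)=I$, along it, and let $\Phi_0,\Phi_1$ be the derivatives of $\Phi$ with respect to its two arguments at $(x(t_0),x(t_1))$. The following condition, which is [15, (4.29)], is in force everywhere below.

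ASSUMPTION 2.1. The matrix $\Phi_0+\Phi_1X(t_1)$ is invertible.

Put

$$P=[\Phi_0+\Phi_1X(t_1)]^{-1}\Phi_1X(t_1),\qquad Z=\tfrac12I-P,\qquad Y(t)=X(t)PX(t)^{-1}.\tag{2.3}$$

For an admissible control $\tilde u$, let $\delta=\operatorname{mes}\{t:\tilde u(t)\ne u(t)\}$. We will see in Section 3.1 that for small $\delta$ the BVP has exactly one solution $\tilde x=x+\Delta x$ near $x$, and that $\Delta x=O(\delta)$ uniformly on $T$. The increment $\Delta J$ always refers to this solution.

DEFINITION 2.2. An *increment formula with $m$ parameters* is an identity

$$\Delta J=-\int_T\Delta_{\tilde u}H\bigl(p(\tilde x(t),\eta,t),\tilde x(t),u(t),t\bigr)\,dt+\rho(\tilde u),\tag{2.4}$$

valid for all small $\delta$. The vector function $p$ does not depend on $\tilde u$ and is continuous together with its first derivatives in the state and in $\eta$. The vector $\eta\in\mathbb R^m$ is constant in time and may depend on $\tilde u$ in any way, subject to $\eta=O(\delta)$. The formula is *of second order* if $\rho=o(\delta^2)$, and *exact* if $\rho=0$.

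REMARK 2.3. For $m=0$ and $p=\psi(t)+\Psi(t)'\Delta x$, a second-order formula reads

$$\Delta J=-\int_T\Delta_{\tilde u}H\,dt-\int_T\langle\Delta_{\tilde u}H_x+\Psi\Delta_{\tilde u}f,\Delta x\rangle\,dt+o(\delta^2),\tag{2.5}$$

with coefficients evaluated on the basic process. This is the form of [15, (4.19)].

Let $g(\zeta)=\dim_{\mathbb C}\ker(Z-\zeta I)$. Denote by $\gamma_0,\gamma_+,\gamma_-$ the largest values of $g$ on the imaginary axis and in the open right and left half-planes, respectively. Our results are stated in terms of

$$\underline m=\max\Bigl\{\gamma_0,\ \max_{\zeta}\Bigl\lceil\frac{\min(g(\zeta),g(-\zeta))}2\Bigr\rceil\Bigr\},\qquad \overline m=\max\Bigl\{\gamma_0,\ \Bigl\lceil\frac{\min(\gamma_+,\gamma_-)}2\Bigr\rceil\Bigr\}.\tag{2.6}$$

Clearly $\underline m\le\overline m\le n$. The next assumption is used only for lower bounds.

ASSUMPTION 2.4. There is a nonempty open interval $T_0\subset T$ on which $u$ is continuous and such that, for each $t\in T_0$, every vector of $\mathbb R^n$ is a finite nonnegative combination of the vectors $\Delta_vf(x(t),u(t),t)$, $v\in U$.

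**3. Second-order increment formula.** We first collect the nonlocal part of the increment in one function of the boundary values. Then we find how many parameters are needed to absorb its Hessian.

**3.1. Reduction to the boundary manifold.** For small $z\in\mathbb R^n$, let $\chi(z,t)$ be the solution of the differential equation with the basic control and initial value $x(t_0)+z$. Put

$$\sigma(z,t)=\int_{t_0}^tF(\chi(z,s),u(s),s)\,ds.$$

Both functions are smooth in $z$, their $z$-derivatives are continuous in $(z,t)$, and they are jointly differentiable whenever $t$ is a Lebesgue point of $u$. Also $\chi(0,t)=x(t)$ and $\chi_z(0,t)=X(t)$. The substitution $\tilde x(t)=\chi(z(t),t)$ turns the varied system into

$$\dot z=\chi_z(z,t)^{-1}\Delta_{\tilde u}f(\chi(z,t),u,t).\tag{3.1}$$

By Assumption 2.1 and the implicit function theorem, the small pairs $(z(t_0),z(t_1))$ satisfying the boundary condition are smoothly parametrized by $b=z(t_1)-z(t_0)$:

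$$z(t_0)=\pi_0(b)=(Z-\tfrac12I)b+O(|b|^2),\qquad z(t_1)=\pi_1(b)=\pi_0(b)+b.\tag{3.2}$$

The right-hand side of (3.1) vanishes outside a set of measure $\delta$. Hence the total displacement of the solution starting at $\pi_0(b)$ is $O(\delta)$, together with its derivative in $b$. For small $\delta$ this displacement is a contraction in $b$. Its fixed point gives the unique nearby solution of the BVP, and $b$, $z(t)$, $\Delta x(t)$ are all $O(\delta)$.

Define a vector $d$ and a smooth function $G(b)=O(|b|^2)$ by

$$\varphi\bigl(x(t_0)+\pi_0(b),\chi(\pi_1(b),t_1)\bigr)+\sigma(\pi_1(b),t_1)=J(u)+\langle d,b\rangle+G(b).\tag{3.3}$$

Since $\frac{d}{dt}\sigma(z(t),t)=F(\tilde x,u,t)+\langle\sigma_z,\dot z\rangle$, we have

$$\Delta J=G(b)+\int_T\bigl[\Delta_{\tilde u}F(\tilde x,u,t)-\langle\sigma_z-d,\dot z\rangle\bigr]\,dt.$$

For a smooth function $S(z,\eta)$, put

$$[S](b,\eta)=S(\pi_1(b),\eta)-S(\pi_0(b),\eta),$$

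$$p^S(\chi(z,t),\eta,t)=\bigl(\chi_z(z,t)^{-1}\bigr)'\bigl(\sigma_z(z,t)-d-S_z(z,\eta)\bigr).\tag{3.4}$$

Using $[S]=\int_T\langle S_z,\dot z\rangle\,dt$ and (3.1), we obtain

$$\Delta J=-\int_T\Delta_{\tilde u}H\bigl(p^S(\tilde x,\eta,t),\tilde x,u,t\bigr)\,dt+G(b)-[S](b,\eta).\tag{3.5}$$

We write $p^0$ for the function (3.4) with $S=0$. Its value on the basic trajectory is the usual conjugate vector $\psi(t)$. Indeed, $X'\psi=\sigma_z(0,t)-d$ gives $\dot\psi=-H_x$, and differentiation of (3.3) at $b=0$ gives the transversality conditions.

Let $W$ be the Hessian of $G$ at zero. Denote by $m(W)$ the least $m$ for which

$$W=Z'D+DZ+C'K+K'C\tag{3.6}$$

has a real solution with $D$ symmetric and $C,K$ of size $m\times n$. For

$$S(z,\eta)=\tfrac12\langle Dz,z\rangle+\langle\eta,Kz\rangle,\tag{3.7}$$

relations (3.2) give

$$[S](b,\eta)=\tfrac12\langle(Z'D+DZ)b,b\rangle+\langle\eta,Kb\rangle+O(|b|^3).\tag{3.8}$$

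With $\eta=Cb$, the remainder in (3.5) is therefore $O(\delta^3)$. Thus $m(W)$ parameters suffice.

**3.2. Bundles of needle-shaped variations.** Definition 2.2 allows many functions $p$ that are not of the form (3.4). We show that they bring no advantage.

LEMMA 3.1. *Under Assumption 2.4, every second-order increment formula has at least $m(W)$ parameters.*

PROOF. Compare (2.4) with (3.5) for $S=0$, and put $\omega(z,\eta,t)=\chi_z'(p^0-p)$. Then

$$\int_T\langle\omega(z,\eta,t),\dot z\rangle\,dt=\tfrac12\langle Wb,b\rangle+o(\delta^2).\tag{3.9}$$

For one needle of length $\varepsilon$ and value $v$ at $\tau\in T_0$, the left side is

$$\varepsilon\langle\omega(0,0,\tau),X(\tau)^{-1}\Delta_vf\rangle+o(\varepsilon),$$

and the right side is $O(\varepsilon^2)$. By Assumption 2.4, $\omega(0,0,t)=0$ on $T_0$.

Fix $\tau\in T_0$ and write $M=\omega_z(0,0,\tau)$, $K'=\omega_\eta(0,0,\tau)$. When $z$, $\eta$ and $t-\tau$ are $O(\varepsilon)$, the mean value theorem gives

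$$\omega(z,\eta,t)=Mz+K'\eta+o(\varepsilon).$$

Take $b^0\in\ker K$ and put $z^0=(Z-\frac12I)b^0$, $z^1=(Z+\frac12I)b^0$. Let $\Pi$ be any polygonal path from $z^0$ to $z^1$ whose edges have the form $l_iX(\tau)^{-1}\Delta_{v_i}f$, $l_i>0$, with $\Delta_{v_i}f$ evaluated at $\tau$. Apply the values $v_i$ on consecutive intervals of lengths $\varepsilon l_i$, starting at $\tau$.

By (3.1) and (3.2), $b=\varepsilon b^0+o(\varepsilon)$ and $z(\tau)=\varepsilon z^0+o(\varepsilon)$. The parameter contributes $\langle\eta,Kb\rangle=o(\varepsilon^2)$ to (3.9), however it depends on the variation. Dividing by $\varepsilon^2$ and passing to the limit, we get

$$\int_\Pi\langle Mz,dz\rangle=\tfrac12\langle Wb^0,b^0\rangle.\tag{3.10}$$

By Assumption 2.4, $-z^0$ is a sum of permitted edges. Divide these edges by $N$ and repeat their sequence $N$ times; then do the same for $z^1$. The integral over each repetition differs from that over its chord by $O(N^{-2})$. Letting $N\to\infty$ shows that (3.10) also holds for the broken line from $z^0$ through $0$ to $z^1$.

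With $D=(M+M')/2$, the integral over this broken line equals

$$\tfrac12\langle Dz^1,z^1\rangle-\tfrac12\langle Dz^0,z^0\rangle=\tfrac12\langle(Z'D+DZ)b^0,b^0\rangle.$$

Thus the quadratic form of $W-Z'D-DZ$ vanishes on $\ker K$. It can therefore be written as $2\langle Cb,Kb\rangle$, which gives (3.6). □

**3.3. The least number of parameters.** It remains to evaluate $m(W)$ in the worst case. We use the following consequence of the rational canonical form. If the largest complex geometric multiplicity of $Z'$ on a real invariant subspace $E$ is $\gamma$, then $E$ has $\gamma$ linearly independent *generators*, that is, vectors whose images under the nonnegative powers of $Z'$ span $E$.

For vectors $c,k$, put $c\circ k=ck'+kc'$. Write $W_1\equiv W_2$ if $W_1-W_2=Z'D+DZ$ for a symmetric $D$. Taking $D=c\circ k$ gives $(Z'c)\circ k\equiv-c\circ(Z'k)$. Hence

$$(r(Z')c)\circ k\equiv c\circ(r(-Z')k)\tag{3.11}$$

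for every real polynomial $r$.

Suppose that no eigenvalue on an invariant subspace $E$ is opposite to an eigenvalue on an invariant subspace $\tilde E$. If $r$ is the characteristic polynomial of $Z'$ on $E$, then $r(-Z')$ is invertible on $\tilde E$, and (3.11) yields

$$c\circ k\equiv0,\qquad c\in E,\quad k\in\tilde E.\tag{3.12}$$

LEMMA 3.2. *For every symmetric $W$, $m(W)\le\underline m$. Equality holds on an open dense subset of the positive definite matrices.*

PROOF. Put $m=\underline m$ and split $\mathbb R^n=E_0\oplus E_1\oplus E_2$ into real spectral subspaces of $Z'$. The subspace $E_0$ corresponds to the imaginary axis. An eigenvalue $\zeta$ off the axis is assigned to $E_1$ if $g(\zeta)<g(-\zeta)$, or if these numbers are equal and $\operatorname{Re}\zeta>0$. The remaining eigenvalues are assigned to $E_2$.

Relation (3.12) applies to the pairs $(E_0,E_1)$, $(E_0,E_2)$, $(E_1,E_1)$ and $(E_2,E_2)$. By (2.6), after adding zero vectors if necessary, $E_0$ has generators $e_1,\dots,e_m$ and $E_1$ has generators $a_1,\dots,a_{2m}$. Every symmetric matrix is a sum of products $c\circ k$, so (3.11) and (3.12) give

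$$W\equiv\sum_{i=1}^m e_i\circ\hat e_i+\sum_{i=1}^{2m}a_i\circ\hat a_i,\qquad \hat e_i\in E_0,\quad\hat a_i\in E_2.$$

Set

$$k_i=e_i+a_i+\hat a_{m+i},\qquad c_i=\hat e_i+a_{m+i}+\hat a_i,\qquad i=1,\dots,m.$$

By (3.12),

$$c_i\circ k_i\equiv e_i\circ\hat e_i+a_i\circ\hat a_i+a_{m+i}\circ\hat a_{m+i}.$$

The matrices $C,K$ with rows $c_i',k_i'$ therefore satisfy (3.6) for some $D$.

Conversely, suppose that (3.6) holds with some $m$. For complex vectors with $Zv=\zeta v$ and $Zw=-\zeta w$, it gives

$$v'Ww=(Cv)'Kw+(Kv)'Cw.\tag{3.13}$$

If $\operatorname{Re}\zeta=0$ and $g(\zeta)>m$, choose $v\ne0$ with $Kv=0$, and take $w=\bar v$. Then $v'W\bar v=0$. Thus $m\ge\gamma_0$ whenever $W$ is positive definite.

If $\operatorname{Re}\zeta\ne0$, then (3.13) shows that $W$ pairs the two eigenspaces with rank at most $2m$. Some real symmetric matrix pairs them with rank $\min(g(\zeta),g(-\zeta))$. For real $\zeta$, this follows from the independence of the two real eigenspaces. For nonreal $\zeta$, the eigenspaces of $\pm\zeta,\pm\bar\zeta$ are independent, and we prescribe conjugate pairings on the two pairs.

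Maximal rank is expressed by the nonvanishing of a minor, so it holds on an open dense set of matrices $W$. Intersecting these finitely many sets completes the proof. □

Every $W$ can be obtained by changing $\varphi$. Indeed, $X(t_1)^{-1}\Delta x(t_1)-\Delta x(t_0)=b+O(|b|^2)$. Adding a quadratic form in this vector to $\varphi$ changes $W$ arbitrarily and leaves $d$, hence $\psi$, unchanged. We have proved the following result.

THEOREM 3.3 (second-order formulas). *Under hypotheses (1), (2) and Assumption 2.1, there is a second-order increment formula with $m(W)\le\underline m$ parameters. If Assumption 2.4 also holds, then*

(1) *no second-order formula has fewer than $m(W)$ parameters;*

(2) *$\varphi$ can be changed, without changing $\psi$, so that $\underline m$ parameters are necessary;*

(3) *a formula of the form (2.5) with continuous $\Psi$ exists for every $\varphi$ if and only if $Z$ and $-Z$ have no common eigenvalue.*

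REMARK 3.4. The lower bound is attained at optimal singular controls, for every real matrix $Z$. Take

$$\dot x=u,\qquad U=\{-1,0,1\}^n,\qquad (Z+\tfrac12I)x(t_0)=(Z-\tfrac12I)x(t_1),$$

with the basic process $u=0$, $x=0$. Let $J=\frac12\langle Wb,b\rangle$, where $b$ is the difference of the end states and $W$ is a positive definite matrix from Lemma 3.2.

We also record the resulting pointwise test. For $S$ given by (3.6) and (3.7), let $\Psi(t)=p^S_x(x(t),0,t)$. This matrix is symmetric, because (3.4) is a gradient with respect to the state.

COROLLARY 3.5. *Let the basic process be optimal and singular on a measurable set $\Omega$, that is, $\Delta_vH(\psi,x,u,t)=0$ for $t\in\Omega$, $v\in U$. Then, for almost every $t\in\Omega$ and every $v\in U$,*

$$\bigl\langle\Delta_vH_x+\Psi\Delta_vf,(\tfrac12I-Y)\Delta_vf\bigr\rangle\le\bigl\langle CX^{-1}\Delta_vf,KX^{-1}\Delta_vf\bigr\rangle.\tag{3.14}$$

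PROOF. Let $\tau$ be a density point of $\Omega$ and a Lebesgue point of $u$. Apply $v$ on $\Omega\cap(\tau-\varepsilon,\tau]$. By (3.1) and (3.2), uniformly for $0\le\theta\le1$,

$$b=\varepsilon X^{-1}\Delta_vf+o(\varepsilon),\qquad \Delta x(\tau-\varepsilon+\theta\varepsilon)=\varepsilon(\theta I-Y)\Delta_vf+o(\varepsilon).$$

Substitute $\eta=Cb$ and $p^S=\psi+\Psi\Delta x-(KX^{-1})'\eta+O(\varepsilon^2)$ into (3.5). The first-order term vanishes, and $\Delta J/\varepsilon^2$ tends to the right side of (3.14) minus its left side. □

**4. Exact increment formula.** By (3.5), an exact formula results from smooth functions $S$ and $h$, with $h(0)=0$, satisfying

$$G(b)=S(\pi_1(b),h(b))-S(\pi_0(b),h(b))\tag{4.1}$$

near zero. We will solve this equation with $h$ taking values in $\mathbb R^m$, $m=\overline m$.

We may suppose that $\gamma_+\le\gamma_-$. Otherwise, replace $\pi_0(b),\pi_1(b),G(b)$ by $\pi_1(-b),\pi_0(-b),-G(-b)$. This preserves the form of (3.2) and the solvability of (4.1), and changes $Z$ to $-Z$.

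**4.1. Adapted coordinates.** Let $E_0$ and $E_+$ be the real spectral subspaces of $Z'$ for the imaginary axis and the right half-plane. Take $\gamma_0$ and $\gamma_+$ independent generators of them. Append zeros to obtain lists $e_1,\dots,e_m$ and $a_1,\dots,a_{2m}$.

In this section, $K$ has rows $(e_i+a_i)'$ and $C$ has rows $a_{m+i}'$, $i=1,\dots,m$. Since either $m=\gamma_0$ or $m\le\gamma_+$, the rank of $K$ is $m$. By (3.12), there is a symmetric $D$ with

$$Z'D+DZ+C'K+K'C=0.$$

Denote the corresponding function (3.7) by $S^*$. Formula (3.8) becomes

$$[S^*](b,\eta)=\langle\alpha,\beta\rangle+O(|b|^3),\qquad \alpha=\eta-Cb,\quad\beta=Kb.\tag{4.2}$$

On $V=\ker K$, define linear maps into $\mathbb R^{n+m}$ by

$$N_0b=\bigl((Z-\tfrac12I)b,Cb\bigr),\qquad N_1b=\bigl((Z+\tfrac12I)b,Cb\bigr).$$

LEMMA 4.1. *There is a linear map $R:\mathbb R^{n+m}\to V$ such that $RN_0=I$ and $RN_1$ has spectral radius less than one.*

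PROOF. We first show that

$$Zv=\zeta v,\quad \operatorname{Re}\zeta\ge0,\quad Cv=Kv=0\qquad\Longrightarrow\qquad v=0.\tag{4.3}$$

Such a $v$ annihilates every spectral subspace of $Z'$ whose spectrum omits $\zeta$. If $\operatorname{Re}\zeta=0$, then $Kv=0$ implies that it also annihilates the generators of $E_0$, and hence $E_0$. If $\operatorname{Re}\zeta>0$, then $Cv=Kv=0$ implies the same for $E_+$. This proves (4.3).

Taking $\zeta=\frac12$ shows that $N_0$ is injective. Next, suppose that $N_1v=\mu N_0v$, where $|\mu|\ge1$ and $v$ belongs to the complexification of $V$. If $\mu=1$, then $v=0$. Otherwise $Cv=0$ and $Zv=\zeta v$, where

$$\zeta=\frac{\mu+1}{2(\mu-1)},\qquad \operatorname{Re}\zeta=\frac{|\mu|^2-1}{2|\mu-1|^2}\ge0.$$

Again $v=0$.

Let $R_0$ be a left inverse of $N_0$, and put $A=R_0N_1$, $B=(I-N_0R_0)N_1$. We have shown that $Av=\mu v$, $Bv=0$, $|\mu|\ge1$ imply $v=0$. By the Hautus criterion [5], this property is equivalent to the existence of a real $R_1$ for which $A+R_1B$ has spectral radius less than one. Take $R=R_0+R_1(I-N_0R_0)$. □

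Introduce

$$q=R(\pi_0(b),\eta)\in V,\qquad w=(\alpha,\beta)\in\mathbb R^{2m}.$$

These are local coordinates in the space of pairs $(b,\eta)$. Indeed, the dimensions agree, and on the subspace $w=0$ the linear part of $q$ is $RN_0b=b$. In these coordinates put

$$Q(q,w)=R(\pi_1(b),\eta),\qquad L_\kappa(q,w)=[S^*](b,\eta)-\kappa G(b),\tag{4.4}$$

where $\kappa$ is a small real number. Then $Q(0,0)=0$ and $Q_q(0,0)=RN_1$. The function $L_\kappa$ has no constant or linear terms, and the quadratic part of $L_0$ is $\langle\alpha,\beta\rangle$.

**4.2. An auxiliary problem with infinite horizon.** For $\mathbf w=(w_0,w_1,\dots)\in\ell^2$, consider

$$q_0=q,\qquad q_{j+1}=Q(q_j,w_j),\qquad \mathcal I_\kappa(q,\mathbf w)=\sum_{j\ge0}L_\kappa(q_j,w_j).\tag{4.5}$$

A smooth map vanishing at zero, applied term by term, is smooth near zero in $\ell^2$. This follows from Taylor's formula and $\|\cdot\|_\infty\le\|\cdot\|_2$. By Lemma 4.1, the linearized recursion in (4.5) is invertible on $\ell^2$. The implicit function theorem therefore shows that $(q_j)\in\ell^2$ depends smoothly on small $(q,\mathbf w)$.

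We can write $L_\kappa$ as the inner product of $(q,w)$ with a smooth map vanishing at zero. Hence $\mathcal I$ is smooth in $(\kappa,q,\mathbf w)$ and has no linear terms in $(q,\mathbf w)$. Moreover,

$$\mathcal I_0(q,\mathbf w)=\sum_{j\ge0}\langle\alpha_j,\beta_j\rangle+O\bigl((|q|+\|\mathbf w\|_2)^3\bigr).$$

Its Hessian in $\mathbf w$ at the origin interchanges $\alpha_j$ and $\beta_j$, and so is invertible. Consequently, for small $(q,\kappa)$, the functional $\mathcal I_\kappa(q,\cdot)$ has a unique small critical point $\mathbf w^*(q,\kappa)$, which depends smoothly on $(q,\kappa)$. Denote the critical value by $s_\kappa(q)$. We have

$$\mathbf w^*(0,\kappa)=0,\qquad \mathbf w^*(q,0)=O(|q|^2),\qquad s_0(q)=O(|q|^3),\tag{4.6}$$

and $\nabla s_\kappa(q)=\partial_q\mathcal I_\kappa(q,\mathbf w^*)$.

Separating the first term of the sum gives

$$\mathcal I_\kappa(q,\mathbf w)=L_\kappa(q,w_0)+\mathcal I_\kappa\bigl(Q(q,w_0),(w_1,w_2,\dots)\bigr).$$

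The tail of $\mathbf w^*(q,\kappa)$ is thus a small critical point for the initial state $Q(q,w_0^*)$. By uniqueness, it equals $\mathbf w^*(Q(q,w_0^*),\kappa)$. Put

$$\Gamma_\kappa(q,w)=L_\kappa(q,w)+s_\kappa(Q(q,w))-s_\kappa(q).$$

Evaluating the preceding identity and its $w_0$-derivative at $\mathbf w^*$, we find

$$\Gamma_\kappa=0,\qquad \partial_w\Gamma_\kappa=0\qquad\text{at } w=w_0^*(q,\kappa).\tag{4.7}$$

In the original variables,

$$\Gamma_\kappa=[S_\kappa](b,\eta)-\kappa G(b),\qquad S_\kappa(z,\eta)=S^*(z,\eta)+s_\kappa(R(z,\eta)).\tag{4.8}$$

**4.3. Removal of the remainder.** If $m=0$, then (4.7) and (4.8) already solve (4.1). Otherwise, (4.7) says that $\Gamma_\kappa$ vanishes on a manifold of codimension $2m$. We enlarge it to one of codimension $m$, using the signature $(m,m)$ of the form $\langle\alpha,\beta\rangle$.

Put $y=w-w_0^*(q,\kappa)$. Taylor's formula, (4.6) and (4.7) give

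$$\Gamma_\kappa=\tfrac12\langle M(q,w,\kappa)y,y\rangle,\qquad M(0,0,0)=\Sigma=\begin{pmatrix}0&I\\ I&0\end{pmatrix},$$

with $M$ smooth and symmetric. Define $\Theta=(\Sigma M)^{1/2}$ by the power series at the identity. Since $(\Sigma M)'\Sigma=\Sigma(\Sigma M)$, we have $\Theta'\Sigma=\Sigma\Theta$, and hence $\Theta'\Sigma\Theta=M$. Writing $\Theta y=(\hat\alpha,\hat\beta)$, we obtain

$$\Gamma_\kappa=\langle\hat\alpha,\hat\beta\rangle.$$

Regard $\hat\alpha$ as a function of $(b,\eta,\kappa)$. By (4.6), it vanishes at $(0,0,\kappa)$, and its derivative in $\eta$ at the origin is $\partial\alpha/\partial\eta=I$. The equation $\hat\alpha=0$ therefore has a smooth solution $\eta=h_\kappa(b)$ with $h_\kappa(0)=0$.

Fix a small $\kappa>0$. By (4.8), the functions $S=S_\kappa/\kappa$ and $h=h_\kappa$ solve (4.1). Together with (3.5), this proves our second theorem.

THEOREM 4.2 (exact formulas). *Under hypotheses (1), (2) and Assumption 2.1, there is an exact increment formula with $\overline m$ parameters, valid for all sufficiently small $\delta$. Its function $p$ is smooth in the state and the parameters, and the parameters are smooth functions of $\tilde x(t_0),\tilde x(t_1)$.*

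An exact formula is also of second order. Under Assumption 2.4, the least number of parameters for exact formulas, in the worst case over $\varphi$, therefore lies between $\underline m$ and $\overline m$.

COROLLARY 4.3. *Under Assumption 2.1, the following statements hold.*

(1) *If $n_0$ boundary equations involve only $x(t_0)$ and the other $n_1$ only $x(t_1)$, then*
$$\underline m=\overline m=\bigl\lceil\tfrac12\min(n_0,n_1)\bigr\rceil.$$

(2) *If the boundary condition is $x(t_0)=x(t_1)$ and $X(t_1)$ is symplectic, then $\underline m=\overline m$.*

(3) *If the eigenvalues of $Z$ are simple, then $\overline m\le1$. If $Z=0$, then $\underline m=\overline m=n$.*

PROOF. In case (1), order the initial equations first and put $A=\Phi_0+\Phi_1X(t_1)$. Then $P=A^{-1}\operatorname{diag}(0,I_{n_1})A$, so $Z$ is diagonalizable with $g(\frac12)=n_0$ and $g(-\frac12)=n_1$.

In case (2), $Z=-\frac12(X(t_1)-I)^{-1}(X(t_1)+I)$. A symplectic matrix is similar to its inverse, so $Z$ is similar to $-Z$. Statement (3) follows from (2.6). □

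We finish with three examples. In each, $T=[0,1]$, $\dot x=u$, $F=0$, and the basic process is $u=0$, $x=0$.

EXAMPLE 4.4. Let $U=\{-1,0,1\}\times\{-2,0,2\}$ and

$$x_1(0)=0,\qquad x_2(1)=0,\qquad J=(x_1(1)-x_2(0))^2.$$

The basic control is optimal and singular, with $\psi=0$. Here $G=(b_1+b_2)^2$ and $Z=\operatorname{diag}(\frac12,-\frac12)$. Every matrix $Z'D+DZ$ is diagonal, whereas $W$ is not. By Lemma 3.1, formula (2.5) fails for every continuous $\Psi$, symmetric or not. One parameter gives an exact formula, with $\eta=b_1+b_2$ and $S=\eta(z_1+z_2)$.

The pointwise test of [15] also needs correction. With $B_0=\operatorname{diag}(0,1)$ and $B_1=\operatorname{diag}(1,0)$, equations [15, (4.11), (4.13)] give

$$\Psi=\begin{pmatrix}-2&2\\-2&2\end{pmatrix}.$$

Since $Y=\operatorname{diag}(0,1)$, inequality [15, (4.48)] becomes $2v_1(v_2-v_1)\le0$. It fails at $v=(1,2)$ and thus rejects an optimal control. Inequality (3.14) reads $0\le(v_1+v_2)^2$.

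EXAMPLE 4.5. The factor $\frac12$ in Corollary 4.3 can be seen directly. Let

$$x_1(0)=x_2(0)=0,\qquad x_3(1)=x_4(1)=0,\qquad J=x_1(1)x_3(0)+x_2(1)x_4(0).$$

The two ends are coupled with rank two, yet one parameter is enough. Take

$$\eta=x_1(1)+x_4(0),\qquad S(x,\eta)=\eta(x_2-x_3)-x_1x_2+x_3x_4.$$

Then $S(x(1),\eta)=x_2(1)x_4(0)$ and $S(x(0),\eta)=-x_1(1)x_3(0)$. Their difference is $J$.

EXAMPLE 4.6. The number $\overline m$ in Theorem 4.2 cannot be replaced by $\underline m$. Let $U=\{-1,0,1\}^2$ and

$$x_1(1)=2x_1(0),\qquad x_2(1)=\tfrac14x_2(0),\qquad J=x_1(0)^2x_2(0).$$

Here $Z=\operatorname{diag}(\frac32,-\frac56)$, so $\underline m=0$ and $\overline m=1$. Suppose that there is an exact formula without parameters. With $\omega=-p$, it reads

$$J(\tilde u)=\int_0^1\langle\omega(\tilde x,t),\dot{\tilde x}\rangle\,dt.$$

Every closed excursion from the origin is an admissible process with $J=0$. Consider motions from $0$ to a small point $\xi$ that end by time $4/5$ and have small total moving time. All of them can be closed by one fixed return path, so the integral along them has a common value $S(\xi)$.

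Appending short moves along the coordinate axes shows that $\nabla S(\xi)=\omega(\xi,t)$ for $1/5<t<4/5$. In particular, $S$ is twice continuously differentiable. A motion from $\xi$ to $(2\xi_1,\xi_2/4)$ within this time interval now gives

$$S(2\xi_1,\xi_2/4)-S(\xi_1,\xi_2)=\xi_1^2\xi_2.$$

Fix a small $a>0$ and iterate this identity $j$ times, starting at $(2^{-j}a,a)$. We obtain

$$S(a,4^{-j}a)-S(2^{-j}a,a)=a^3j\,4^{-j}.$$

By Taylor's formula, the left side is $c_0+c_12^{-j}+O(4^{-j})$. Letting $j\to\infty$ forces $c_0=c_1=0$, and then $j=O(1)$, a contradiction. Thus the single parameter supplied by Theorem 4.2 is necessary.
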